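# A Temperature-Independent Bound on the Mean Length of Fokker–Planck Gradient Paths in Tame Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric path-finding methods compute a Wasserstein gradient flow as a curve parametrized by length. They rest on the premise that this curve is short even when relaxation is slow. We establish the premise for the linear Fokker–Planck equation, with length measured as the mean distance travelled by a particle of the flow.

The potential and the domain are assumed *tame*, that is, definable in a polynomially bounded o-minimal structure. Polynomials and real-analytic functions on a closed ball are examples. No convexity or nondegeneracy is required. On a bounded domain with no-flux boundary conditions, we bound the mean length of the entire path **independently of the temperature and of the initial density**. For polynomials on the unit ball, the bound depends only on the dimension and the degree. On $\mathbb R^d$, for a tame $C^1$ potential of at least linear growth and temperatures at most one, the bound is a constant times one plus the initial excess free energy.

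This extends the finite-length theorem of Łojasiewicz and Kurdyka to positive temperature, through all metastable time scales. A double-well example shows that the Wasserstein-$q$ length can be exponentially large for every $q>1$. On bounded domains we deduce that $K$ linear segments approximate the whole path with Wasserstein-2 error $O(K^{-1/2})$, uniformly in the temperature, and that this uniform rate is optimal.

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be open, let $V$ be a potential on $\Omega$, and let $\beta>0$ be the inverse temperature. The free energy
$$
\mathcal F(\rho)=\int_\Omega\big(\beta^{-1}\rho\log\rho+V\rho\big)\,dx
$$
is minimized by the Gibbs density $\pi\propto e^{-\beta V}$. Its Wasserstein gradient flow is the Fokker–Planck equation [13]
$$
\partial_tp_t+\nabla\cdot\big(p_t\mathcal V[p_t]\big)=0,\qquad \mathcal V[p]=-\nabla\big(\beta^{-1}\log p+V\big),\qquad p_0=\rho_0 . \tag{1}
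$$
When $V$ has several wells, relaxation takes a time exponential in $\beta$.

Liu and Zhou [17] proposed to avoid long time horizons by computing the whole path as a geometric curve. They place $K$ images at equal Wasserstein distances and represent each segment by one layer of a normalizing flow. About a dozen images suffice in their experiments. Their consistency theorem concerns a fixed smooth path, and leaves open how the required resolution depends on the problem. The underlying question is whether discarding physical time removes the exponential scale: *does the path stay short when the dynamics becomes arbitrarily slow?*

For $q\ge1$ consider
$$
\mathcal L_q=\int_0^\infty\big\|\mathcal V[p_t]\big\|_{L^q(p_t)}\,dt . \tag{2}
$$
The arc length used in [17] is $\mathcal L_2$. We call $\mathcal L_1$ the *mean length*, since it is the expected length of a particle trajectory of (1). The standard estimate is that of Otto and Villani [21]:
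$$
\mathcal L_1\le\mathcal L_2\le\sqrt{2C_{\rm LS}\,D_{\rm KL}(\rho_0\|\pi)} .
$$
In the presence of a barrier, the logarithmic Sobolev constant $C_{\rm LS}$ is exponential in $\beta$ [12]. We show that this growth is real for $\mathcal L_2$, and that in tame landscapes it disappears completely for $\mathcal L_1$.

**Main contributions.**

1. **A finite-length theorem uniform in the temperature.** For a tame potential on a bounded tame domain, $\mathcal L_1\le C$ for all $\beta$ and $\rho_0$. The constant is uniform in definable families. On $\mathbb R^d$, if $V$ is tame, $C^1$ and of at least linear growth, then $\mathcal L_1\le C(1+\mathcal F(\rho_0)-\mathcal F(\pi))$ for all $\beta\ge1$ (Theorem 3).

2. **An isoperimetric quantity that is insensitive to barriers.** The mean length is at most $\int_0^1dm/I(m)$, where $I$ is the isoperimetric profile of $\pi$ (Theorem 1). Our main technical result bounds this integral uniformly over bounded tame families (Theorem 2), although their Cheeger and Poincaré inequalities degenerate.

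3. **The optimal uniform discretization rate.** In the bounded tame setting, $K$ segments of equal mean length give Wasserstein-2 error $O(K^{-1/2})$ at every temperature (Theorem 4). In a double well, no choice of $K$ segments achieves a better uniform rate, and $\mathcal L_q$ is exponentially large for all $q>1$ (Theorem 6).

4. **Error control for all time.** In the same setting, for warm starts $\rho_0\le M\pi$, a small persistent velocity error of size $\varepsilon$ in the supremum norm changes the density by $O(M\beta\varepsilon)\,\pi$ at all times (Theorem 5).

The constants depend on the dimension and on the family of landscapes, and are not explicit. We do not treat interaction energies or nonlinear diffusion.

**Related work.**

**Length of gradient trajectories.** Łojasiewicz [18] proved that bounded gradient trajectories of analytic functions have finite length. Kurdyka [14] extended this to o-minimal structures, and D'Acunto and Kurdyka [7] gave bounds for polynomials in terms of degree and dimension. We use their talweg argument in one step. Łojasiewicz inequalities in Wasserstein and metric spaces [5, 10] control $\mathcal L_2$, so by Theorem 6 they cannot yield a temperature-independent bound.

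**Symmetrization.** The proof of Theorem 1 uses the level-set method of Maz'ya [19] and Talenti [22], and the parabolic concentration function of Bandle [4]. See [2] for elliptic Neumann problems on irregular domains. Sums of sorted coordinates play a similar role in finite consensus systems [11]. What we add is that the resulting estimate survives metastability.

**Analysis on tame sets.** Valette and Valette proved the Poincaré inequality on a fixed subanalytic domain [23], and uniformly in definable families for functions vanishing on the boundary [24]. Larsson [15] studies low-temperature Dirichlet forms near the zero set of an analytic potential. To our knowledge, no uniform bound like Theorem 2 or Theorem 3 was known.

**Wasserstein geometry and barriers.** The degeneration of the Wasserstein gradient structure in a double well is analyzed in [3]. Chen and Liu [6] show that annealing paths can have exponential Wasserstein-2 length. Theorem 6(a) uses the same test-function argument as theirs.

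Section 2 fixes the setting, and Section 3 states the length bounds. Section 4 gives consequences for path-finding, and Section 5 proves sharpness by example. Section 6 concludes. All proofs are in Appendix A.

## 2 Background and Preliminaries

### 2.1 The Gradient Flow and Its Length

Throughout, $V$ is continuous on $\Omega$ and $e^{-\beta V}$ is integrable. We identify measures with their densities. Let $H^1(\pi)$ consist of the functions $u\in L^2(\pi)$ with weak gradient in $L^2(\pi)$. The form $\beta^{-1}\int\nabla u\cdot\nabla\varphi\,d\pi$ on $H^1(\pi)$ generates a symmetric Markov semigroup $P_t$ with $P_t1=1$, which extends to $L^1(\pi)$.

The no-flux solution of (1) is $p_t=u_t\pi$, where $u_t=P_tu_0$ and $u_0=\rho_0/\pi$. If $\Omega$ is connected, it converges to $\pi$. Its flux is $p_t\mathcal V[p_t]=-\beta^{-1}\pi\nabla u_t$, so
$$
\mathcal L_1=\beta^{-1}\int_0^\infty\!\!\int_\Omega|\nabla u_t|\,d\pi\,dt .
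$$
Write $W_q$ for the Wasserstein-$q$ distance. Testing (1) against bounded Lipschitz functions gives
$$
W_1(p_s,p_t)\le\beta^{-1}\int_s^t\|\nabla u_{t'}\|_{L^1(\pi)}\,dt' . \tag{3}
$$
Suppose that (1) is realized by maps $\Phi_t$ with $\partial_t\Phi_t=\mathcal V[p_t]\circ\Phi_t$ and $(\Phi_t)_\#\rho_0=p_t$, as in [17]. Then
$$
\mathcal L_1=\mathbb E_{z\sim\rho_0}\int_0^\infty|\partial_t\Phi_t(z)|\,dt .
$$

### 2.2 The Isoperimetric Profile

For $0\le m\le1$, let $I(m)$ be the infimum of $\liminf_n\int|\nabla f_n|\,d\pi$ over sequences of locally Lipschitz functions $f_n:\Omega\to[0,1]$ such that
$$
\int f_n\,d\pi\to m,\qquad\int f_n(1-f_n)\,d\pi\to0 . \tag{4}
$$
This is the relaxed form of the least weighted perimeter of a set of mass $m$. A diagonal argument shows that $I$ is lower semicontinuous. Condition (4) implies
$$
\pi(f_n\ge\tfrac23)\to m,\qquad\pi(f_n\le\tfrac13)\to1-m . \tag{5}
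$$
We define
$$
D(\pi)=\int_0^1\frac{dm}{I(m)} .
$$

### 2.3 Tame Landscapes

Fix a polynomially bounded o-minimal structure on the real field. The words *tame* and *definable* refer to this structure. The reader may take the globally subanalytic sets. These include all semialgebraic sets, and the graphs of functions analytic near a closed ball or cube, restricted to that ball or cube. A family is definable if it is jointly definable in $x$ and a finite-dimensional parameter $\xi$.

We use the following published facts.

**(O1) Cell decomposition and uniformity** [8]. Derivatives, limits, suprema and infima of definable functions are definable, and points can be chosen definably from nonempty definable sets. A definable set splits into finitely many connected cells, on each of which finitely many given definable functions are $C^2$ and have constant sign. Non-open cells are Lebesgue null. An open cell is the region between two continuous graphs over an open cell of one dimension less. All this holds in families, with a bounded number of cells.

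**(O2) Polynomial growth.** A definable function of one variable grows at most polynomially at infinity. Hence a nondecreasing definable function that is $O(\log R)$ is bounded, since otherwise its inverse would grow exponentially.

**(O3) Preparation** ([9]; see also [20], and [16] for the subanalytic case). Let $f_1,\dots,f_n$ be definable functions of $(x',y)\in\mathbb R^{l}\times\mathbb R$. Their domain has a finite definable partition such that, on each piece,
$$
f_j(x',y)=A_j(x')\,|y-\theta(x')|^{\gamma_j}\,e_j(x',y),\qquad\tfrac12\le e_j\le2 .
$$
Here $A_j$ and $\theta$ are definable, the $\gamma_j$ are real constants, and $y\ne\theta(x')$ on the piece. Parameters may be included in $x'$.

## 3 The Mean Length of the Gradient Path

### 3.1 From Length to Isoperimetry

Let $u_0^*$ be the decreasing rearrangement of $u_0$ on $(0,1)$ with respect to $\pi$, and put $Q_0(m)=\int_0^mu_0^*$. The first result needs no tameness.

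**Theorem 1 (Isoperimetric length bound).** *For every probability density $\rho_0$, with the convention $0/0=0$,*
$$
\mathcal L_1\le\int_0^1\frac{Q_0(m)-m}{I(m)}\,dm\le D(\pi). \tag{6}
$$
*Consequently, $\int_0^\infty\|\nabla P_t\varphi\|_{L^1(\pi)}\,dt\le\beta D(\pi)\|\varphi\|_{L^1(\pi)}$ for every $\varphi\in L^1(\pi)$.*

*Proof.* See Appendix A.1. ∎

A barrier makes $I(m)$ exponentially small, but only for an exponentially narrow range of masses $m$. In one dimension the two effects cancel visibly: a half-line ending at $x$ has perimeter $\pi(x)$, and its mass changes by $dm=\pi(x)\,dx$. The next theorem shows that the cancellation persists in every dimension, for arbitrarily degenerate wells, saddles and valleys.

**Theorem 2 (Uniform isoperimetric integrability).** *Let $(\Omega_\xi,V_\xi)$ be a definable family, where the $\Omega_\xi$ are nonempty open subsets of a fixed ball and each $V_\xi$ is continuous. There is $C<\infty$ such that $D(\pi)\le C$ for every $\xi$ and every $\beta>0$ for which $e^{-\beta V_\xi}$ is integrable on $\Omega_\xi$.*

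*Proof.* See Appendix A.2. ∎

### 3.2 The Main Theorem

**Theorem 3 (Temperature-independent length).**

*(a) For a family as in Theorem 2, there is $C<\infty$ such that*
$$
\mathcal L_1\le C
$$
*for all such $\xi,\beta$ and all initial probability densities. In particular, for polynomials of degree at most $n$ on the unit ball of $\mathbb R^d$, one has $\mathcal L_1\le C(d,n)$.*

*(b) Let $\Omega=\mathbb R^d$. Let $V\in C^1(\mathbb R^d)$ be definable, with $V(x)\ge c_0|x|-c_1$ for some $c_0>0$ and $c_1\in\mathbb R$. There is $C=C(V)$ such that, for all $\beta\ge1$ and all $\rho_0$,*
$$
\mathcal L_1\le C\big(1+\beta^{-1}D_{\rm KL}(\rho_0\|\pi)\big)=C\big(1+\mathcal F(\rho_0)-\mathcal F(\pi)\big).
$$

*Proof.* Part (a) combines Theorems 1 and 2, with the coefficients of the polynomial as parameters. For part (b), see Appendix A.3. ∎

**Remark 1.** Part (a) also holds for an analytic potential on the flat torus. The proof of Theorem 1 is unchanged there. Restricting functions to a fundamental cube shows that the profile of the torus is at least that of the cube.

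### 3.3 Relation to Classical Results

1. *Deterministic gradient flow.* Let $V$ be $C^2$, and let $x(t)$, $0\le t\le T$, solve $\dot x=-\nabla V(x)$ inside $\Omega$. As $\beta\to\infty$ and $\rho_0\to\delta_{x(0)}$, the law $p_t$ tends to $\delta_{x(t)}$. By (3), the constant of Theorem 3(a) bounds the length of $x(\cdot)$. The theorem therefore contains the Łojasiewicz–Kurdyka bound for these potentials.

2. *Smoothness is not enough.* Some $C^\infty$ potentials in the plane have bounded gradient trajectories of infinite length [1]. By the same limit, Theorem 3(a) fails for them.

3. *Observables.* By (3), for every bounded $1$-Lipschitz $\varphi$, the total variation of $t\mapsto\int\varphi\,dp_t$ on $[0,\infty)$ obeys the bounds of Theorem 3.

## 4 Consequences for Path-Finding

In this section $(\Omega,V,\beta)$ ranges over a family as in Theorem 2, $\Omega$ is connected, and $C$ is the constant of that theorem. We set $p_\infty=\pi$.

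### 4.1 Discretization by Equal Mean Length

Let $X_0,\dots,X_K$ be random vectors on one probability space, such as the outputs of $K$ successive layers together with their input. Let $X_\tau$, $\tau\in[0,K]$, be their piecewise linear interpolation. The best error achievable with $K$ segments is
$$
e_K=\inf\ \sup_{\tau\in[0,K]}W_2\big(\mathrm{Law}(X_\tau),\,p_{t(\tau)}\big).
$$
The infimum runs over all such vectors and all increasing homeomorphisms $t:[0,K]\to[0,\infty]$.

**Theorem 4 (Uniform discretization).** *For every $\rho_0$ and $K\ge1$, there are times $0=t_0<\dots<t_K=\infty$ such that $W_1(p_s,p_t)\le C/K$ whenever $s,t\in[t_{k-1},t_k]$. Moreover,*
$$
e_K\le2\sqrt{C\operatorname{diam}(\Omega)/K}.
$$

*Proof.* See Appendix A.4. ∎

The times $t_k$ divide $\mathcal L_1$ into equal parts. The theorem concerns the existence of a short discrete path. It makes no claim about the expressivity or training of a particular network.

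### 4.2 Persistent Velocity Errors

Suppose that an approximate path satisfies
$$
\partial_t\tilde p_t+\nabla\cdot\big(\tilde p_t(\mathcal V[\tilde p_t]+r_t)\big)=0,\qquad\tilde p_0=\rho_0 , \tag{7}
$$
weakly against test functions in $H^1(\pi)$. We assume that, for each finite $T$, the ratio $\tilde u=\tilde p/\pi$ is bounded on $[0,T]\times\Omega$ and lies in $L^2(0,T;H^1(\pi))\cap C([0,T];L^2(\pi))$.

**Theorem 5 (Error bound for all time).** *Suppose that $\rho_0\le M\pi$, that $|r_t(x)|\le\varepsilon$ everywhere, and that $C\beta\varepsilon\le\frac12$. Then, for every $t\ge0$,*
$$
|\tilde p_t-p_t|\le2CM\beta\varepsilon\,\pi\quad\text{almost everywhere.}
$$

*Proof.* See Appendix A.5. ∎

The residual need not decay in time, and the tolerance involves no spectral gap.

## 5 Examples

### 5.1 Quadratic and Styblinski–Tang Potentials

The Fokker–Planck examples of [17] use positive definite quadratic potentials and $V(x)=\frac3{50}\sum_i(x_i^4-16x_i^2+5x_i)$, with Gaussian initial data. These potentials satisfy the hypotheses of Theorem 3(b), and the initial excess free energy is bounded for $\beta\ge1$. Their mean lengths therefore remain bounded as the temperature tends to zero.

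### 5.2 The Double Well

**Theorem 6 (Sharpness).** *Let $\Omega=(-2,2)$, $V(x)=(x^2-1)^2$ and $\rho_0=2\pi\mathbf 1_{\{x>0\}}$, where $\pi$ is the Gibbs density.*

*(a) For every $q>1$, $\ \liminf_{\beta\to\infty}\beta^{-1}\log\mathcal L_q\ge1-1/q$.*

*(b) For every $K\ge1$, $\ \liminf_{\beta\to\infty}e_K\ge1/(6\sqrt K)$.*

*Proof.* See Appendix A.6. ∎

Thus $q=1$ is the only exponent for which Theorem 3(a) holds, and the rate in Theorem 4 is optimal. In particular, a second-order estimate for the path error cannot have a temperature-independent constant.

## 6 Conclusion

In a bounded tame landscape, the relaxation time and the Wasserstein-2 arc length can both be exponential in the inverse temperature, yet the mean distance travelled stays bounded. This justifies representing the entire relaxation by a number of images that does not depend on barrier heights. It also identifies mean length as a parameter that achieves the optimal uniform rate. Explicit values of $C(d,n)$, and extensions to nonlinear diffusion or interaction, remain open.

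## Appendix A. Proofs

### A.1 Proof of Theorem 1

First let $u_0\ge0$ be bounded, with arbitrary total mass.

**Step 1: A monotone quantity for each mass.** Define
$$
Q_t(m)=\int_0^mu_t^*=\sup\Big\{\int u_t\varphi\,d\pi:\ 0\le\varphi\le1,\ \int\varphi\,d\pi=m\Big\}.
$$
The semigroup is symmetric and preserves this class of test functions. Hence $Q_t(m)$ is nonincreasing in $t$. Taking $\varphi\equiv m$ gives $Q_t(m)\ge mQ_0(1)$.

Since $u\in C^1((0,\infty);L^2(\pi))$, the function $t\mapsto Q_t(m)$ is locally Lipschitz on $(0,\infty)$. By Fubini's theorem, for almost every $t$ it is differentiable at $t$ for almost every $m$. Fix such a $t$. Put $\Psi(m)=-\partial_tQ_t(m)$ where the derivative exists, and $\Psi(m)=\infty$ elsewhere.

**Step 2: Level sets.** Write $u=u_t$ and
$$
m(c)=\pi(u>c),\qquad A_i(c)=\int_{\{u>c\}}|\nabla u|^i\,d\pi\quad(i=1,2).
$$
Testing the equation with $(u-c)_+$ gives $A_2(c)=-\beta\int(u-c)_+\,\partial_tu\,d\pi$. Thus $A_2$ is Lipschitz, and
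$$
|A_2'(c)|=-\beta\int_{\{u>c\}}\partial_tu\,d\pi\quad\text{for a.e. }c .
$$
For all $s>0$ we have $Q_s(m(c))\ge\int_{\{u>c\}}u_s\,d\pi$, with equality at $s=t$. Comparing derivatives at $t$ gives $|A_2'(c)|\le\beta\Psi(m(c))$ for almost every $c$.

By the Cauchy–Schwarz inequality,
$$
\big(A_1(c)-A_1(c+h)\big)^2\le\big(m(c)-m(c+h)\big)\big(A_2(c)-A_2(c+h)\big).
$$
It follows that $A_1$ is absolutely continuous and that $|A_1'|^2\le|m'|\,|A_2'|$ almost everywhere.

The functions $\min\{(u-c)_+/h,1\}$ converge to $\mathbf 1_{\{u>c\}}$ as $h\downarrow0$. They can be approximated in $H^1(\pi)$ by locally Lipschitz functions with values in $[0,1]$. This follows from the Meyers–Serrin argument, since $\pi$ is continuous and positive. Hence $I(m(c))\le|A_1'(c)|$ almost everywhere. Combining these facts,
$$
|A_1'(c)|\le\beta\,\frac{\Psi(m(c))}{I(m(c))}\,|m'(c)|\quad\text{for a.e. }c .
$$

**Step 3: Integration.** Since $m(\cdot)$ is monotone, the image of $|m'(c)|\,dc$ under $m(\cdot)$ is dominated by Lebesgue measure. Therefore
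$$
\beta^{-1}\int|\nabla u_t|\,d\pi=\beta^{-1}\int|A_1'(c)|\,dc\le\int_0^1\frac{-\partial_tQ_t(m)}{I(m)}\,dm .
$$
Integrating in $t$ and using Step 1,
$$
\beta^{-1}\int_0^\infty\|\nabla u_t\|_{L^1(\pi)}\,dt\le\int_0^1\frac{Q_0(m)-mQ_0(1)}{I(m)}\,dm . \tag{A.1}
$$

For a general probability density, write $u_0=\sum_{n\ge0}\min\{(u_0-n)_+,1\}$. The summands are nondecreasing functions of $u_0$, so their rearrangements add. If the middle term of (6) is finite, (A.1) shows that the corresponding series of gradients converges in $L^1(dt\otimes\pi)$. Its sum is $\nabla u_t$, which proves the first inequality in (6). The second holds because $Q_0\le1$. The last assertion follows by splitting $\varphi$ into its positive and negative parts. ∎

### A.2 Proof of Theorem 2

We show that all sets with a given perimeter bound are close to one of boundedly many model sets. The proof integrates out one variable at a time. This produces logarithms, so we enlarge the class of weights.

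An *admissible family* consists of a definable family of open sets $\Omega\subset\mathbb R^d$, contained in a fixed ball, with weights
$$
w=e^{-U}G,\qquad G=g\prod_{j=1}^k\log h_j ,
$$
where $U$, $g>0$ and $h_j\ge e$ are definable. We suppress the parameter. Constructions are made for the whole family, and conclusions are asserted for those members for which $\mu=w\,dx$ is finite. Constants, including those implicit in $\lesssim$ and $\approx$, depend only on the family.

For $f:\Omega\to[0,1]$ and a Borel set $F$, put
$$
\operatorname{err}(f,F)=\mu(\{f=1\}\setminus F)+\mu(\{f=0\}\cap F).
$$
We regard $\mathbf 1_F$ as a labelling of $\Omega$, and call the points counted here *mislabelled*. Let $v_N(a)$ be the infimum of the numbers $v$ with the following property. There are Borel sets $F_1,\dots,F_N$ such that every locally Lipschitz $f:\Omega\to[0,1]$ with $\int|\nabla f|\,d\mu\le a$ satisfies $\min_i\operatorname{err}(f,F_i)\le v$. The function $v_N$ is nondecreasing.

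**Proposition 7.** *For every admissible family there are $N$ and $C$ such that*
$$
\int_0^\infty v_N(a)\,\frac{da}{a^2}\le C .
$$

We need three lemmas.

**Lemma 1 (Regularity scale).** *There are a definable open set $\Omega^\circ\subset\Omega$ of full measure and a constant $C_0\ge1$ with the following properties. The functions $U,g,h_j$ are $C^2$ on $\Omega^\circ$. With $\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega^\circ)$,*
$$
|\nabla\log g|+\sum_j|\nabla\log h_j|\le\frac{C_0}\delta,\qquad\|\nabla^2U\|\le\frac{C_0|\nabla U|}{\delta}. \tag{A.2}
$$
*Moreover, $w\approx w(x)$ on the ball $B(x,\ell(x)/2)$, where $\ell=\min\{\delta,1/|\nabla U|\}$.*

*Proof.* First restrict to an open set of full measure on which $U,g,h_j$ are $C^2$. Let $f$ be one of $g,h_j,\partial_lU$, and fix a coordinate $y=x_i$. Prepare $f$ in $y$ by (O3). Refine to cells on which $f$ is $C^2$ and $\partial_y^2f$ has constant sign. Let $\Omega^\circ$ be the intersection, over all choices of $f$ and $i$, of the unions of the open cells.

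The ball $B(x,\delta(x))$ lies in one cell of each decomposition, so $|y-\theta|\ge\delta(x)$ at $x$. Thus $|f|\lesssim|f(x)|$ on the $y$-segment of radius $\delta(x)/2$ about $x$. On this segment $f$ is convex or concave. Hence $|\partial_yf(x)|\lesssim|f(x)|/\delta(x)$, which proves (A.2).

Since $\log h_j\ge1$, we also have $|\nabla\log G|\le C_0/\delta$. By Gronwall's inequality, $|\nabla U|\lesssim|\nabla U(x)|$ on $B(x,\delta(x)/2)$. These two bounds give the last assertion. ∎

**Lemma 2 (Chains).** *Let $H$ be a connected subset of a ball of radius $R$, and let $0<r\le R$. Any two points of $H$ are joined by a chain of at most $C_d(R/r)^d$ points of $H$, with steps of length at most $r$. Let $f$ be locally Lipschitz on the $2r$-neighbourhood of $H$, and let $f_x$ be its Lebesgue mean on $B(x,r)$. Then*
$$
|f_x-f_{\tilde x}|\le C_dR^dr^{1-2d}\sup_{b\in H}\int_{B(b,2r)}|\nabla f|\,dx\qquad(x,\tilde x\in H). \tag{A.3}
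$$

*Proof.* A maximal $r/2$-separated subset of $H$ has at most $C_d(R/r)^d$ points. The open balls of radius $r/2$ about these points cover $H$, and connectedness gives the chain. For consecutive points $b,b'$, the Poincaré inequality on $B(b,2r)$ gives $|f_b-f_{b'}|\le C_dr^{1-d}\int_{B(b,2r)}|\nabla f|$. Sum along the chain. ∎

A *band* is a definable open set which, after permuting and reflecting coordinates, has the form
$$
B=\{(x',y):x'\in B',\ y\in J(x')\},
$$
where each *fibre* $J=J(x')$ is an open interval. Let $T(x')=\int_Jw\,dy$. For $x=(x',y)\in B$, let $T_-(x)$ and $T_+(x)$ be the integrals of $w$ over the parts of $J$ below and above $y$. Set
$$
\tau(x)=\frac{\min\{T_-(x),T_+(x)\}}{w(x)} .
$$

**Lemma 3 (Fibration).** *Up to a null set, $\Omega^\circ$ is a disjoint union of boundedly many bands $B\subset\Omega^\circ$ with the following properties.*

*(i) For each $x\in B$, we have $\ell(x)\gtrsim\tau(x)^2$. There is also $\tilde x\in\Omega^\circ$ with $|U(\tilde x)-U(x)|\le C_1$ and $|\nabla U(\tilde x)|\lesssim1/\tau(x)$.*

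*(ii) The function $T$ is comparable to an admissible weight on $B'$.*

*(iii) There is a definable $C^1$ diffeomorphism $\chi:\hat B\to B'$, where $\hat B$ is open and lies in a fixed ball. There is also a $C^1$ function $Y$ on $\hat B\times[\frac14,\frac34]$ such that $Y(\eta,z)\in J(\chi(\eta))$ and*
$$
\|D\chi\|+|\nabla_\eta Y|\lesssim1,\qquad w(\chi(\eta),Y)\,|\partial_zY|\gtrsim T(\chi(\eta)).
$$

*Proof.* Put $M=4\sqrt d\,C_0$. Twice below we discard a definable collection of fibres of infinite mass. Their union is null when $\mu$ is finite.

A *core* of a fibre is a subinterval $(b_0,b_1)$, with definable endpoints, which carries a fixed fraction of $T$ and on which $w$ is comparable to its midpoint value. A core gives
$$
T\approx(b_1-b_0)\,w\big(x',\tfrac{b_0+b_1}2\big),
$$
and hence (ii). When there is a core, we set $Y=(1-z)b_0+zb_1$ and $\phi=(b_0,b_1)$. Then $w|\partial_zY|\gtrsim T$.

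**Step 1: The region $\delta|\nabla U|>M$.** Here $\ell=1/|\nabla U|$. Split the region into bands on which $\partial_yU\ge|\nabla U|/\sqrt d$. By (A.2),
$$
-\frac2\ell\le\partial_y\log w\le-\frac3{4\sqrt d\,\ell},\qquad|\partial_y\ell|\le\frac1{4\sqrt d},\qquad\partial_y(\ell w)\le-\frac w{2\sqrt d}.
$$
The last inequality gives $T_+\le2\sqrt d\,\ell w$, so $\tau\lesssim\ell\lesssim1$. This proves (i) with $\tilde x=x$.

Let $\alpha$ be the lower endpoint of $J$, and let $\ell_0=\lim_{y\downarrow\alpha}\ell$. If $\ell_0=0$, then $\ell\le y-\alpha$, while $\ell w$ is bounded below near $\alpha$. Such a fibre has infinite mass and is discarded. Otherwise $\ell\approx\ell_0$ on $(\alpha,\alpha+\min\{|J|,\ell_0\})$. The bounds on $\partial_y\log w$ and $T_+$ show that this interval is a core.

**Step 2: The region $\delta|\nabla U|\le M$.** Here $\ell\approx\delta$. The definable function $\delta$ has $|\nabla\delta|=1$ wherever it is differentiable in $\Omega^\circ$. Split the region into bands on which $\delta$ is $C^1$, $\partial_y\delta\ge1/\sqrt d$, and $g,h_j$ are prepared in $y$ with $y-\theta$ of constant sign. Writing $\Delta(y)=\operatorname{dist}(y,\partial J)$, we have $\Delta\le\sqrt d\,\delta$.

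We first show that $U$ has bounded oscillation on each fibre. Let $\omega(R)$ be the supremum of $|U(x)-U(\tilde x)|$ over all parameters and all pairs in a common fibre with $1\le\delta(x)/\delta(\tilde x)\le R$. This function is definable and nondecreasing. Since
$$
|\partial_yU|\le M/\delta\le M\sqrt d\,\partial_y\log\delta,
$$
we have $\omega(R)\le M\sqrt d\log R$. By (O2), $\omega$ is bounded.

Use $\varrho=|y-\theta(x')|\in(\varrho_0,\varrho_1)$ as a coordinate on $J$. Preparation and the bound on $\omega$ give
$$
w\approx A(x')\,\varrho^\gamma\,\Lambda(\log\varrho).
$$
Here $\Lambda$ is a product of $k$ affine functions with fixed slopes, each at least $1$ on the fibre. In particular,
$$
\Lambda(s')\lesssim(1+|s-s'|)^k\Lambda(s). \tag{A.4}
$$
Thus $w$ changes by a bounded factor when $\varrho$ does.

If $\varrho_1\le3\varrho_0$, the whole fibre is a core and $\tau\lesssim\Delta$. After splitting the base, we may assume instead that $\varrho_1>3\varrho_0$, so that $\varrho_1\le\frac32|J|$. Fibres with $\gamma\le-1$ and $\varrho_0=0$ have infinite mass and are discarded. Three cases remain, and in each we integrate using (A.4).

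- If $\gamma>-1$, then $\int_{\varrho_0}^\varrho w\lesssim\varrho\,w(\varrho)$. The interval $\varrho_1/2<\varrho<\varrho_1$ is a core.
- If $\gamma<-1$, then $\int_\varrho^{\varrho_1}w\lesssim\varrho\,w(\varrho)$. The interval $\varrho_0<\varrho<2\varrho_0$ is a core.
- If $\gamma=-1$, then $\int_\varrho^{\varrho_1}w\lesssim\varrho\,w(\varrho)(1+\log(\varrho_1/\varrho))^{k+1}\lesssim\sqrt{\varrho\varrho_1}\,w(\varrho)$.

In the last case there need not be a core. A positive affine function on an interval is at most twice its midpoint value, and on the middle half it is at least half that value. Therefore
$$
T\approx\log(\varrho_1/\varrho_0)\cdot(\varrho w)\big|_{\varrho=\sqrt{\varrho_0\varrho_1}} .
$$
This weight is admissible because $\varrho_1/\varrho_0>e$. In this case we set
$$
Y=\theta\pm\varrho_0^{1-z}\varrho_1^z,\qquad\phi=(\theta,\varrho_0^{1/4},\varrho_1^{1/4}),
$$
with the sign of $y-\theta$. Then $w|\partial_zY|\approx T$ for $z\in[\frac14,\frac34]$.

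In all three cases $\tau\lesssim\sqrt{\varrho|J|}$. If $\varrho>2\Delta$, then $w$ is comparable to $w(y)$ between $y$ and the nearest endpoint of $J$, so $\tau\lesssim\Delta$. Hence on every fibre of this step,
$$
\tau\lesssim\sqrt{\Delta|J|}\lesssim\min\{\sqrt\delta,\,|J|\}.
$$
At the midpoint $\tilde x$ of the fibre we have $\delta(\tilde x)\gtrsim|J|$, so $|\nabla U(\tilde x)|\lesssim1/|J|$. Together with the bound on $\omega$, this proves (i).

**Step 3: Reparametrizing the base.** In every case $\phi$ is a bounded definable map on $B'$. Moreover, $Y$ is a $C^1$ function of $(\phi,z)$ with bounded derivative in $\phi$. In the logarithmic case this holds because $4z$ and $4(1-z)$ lie in $[1,3]$. It remains to make the derivatives of $x'$ and $\phi$ bounded. We use an elementary form of Yomdin's reparametrization idea [25]. There is nothing to do if $d=1$.

After removing a null set, $\Gamma(x')=(x',\phi(x'))$ is $C^1$. Split $B'$ into open pieces according to which maximal minor of $D\Gamma$ has the largest modulus. That modulus is at least $1$. The corresponding $d-1$ coordinates of $\Gamma$ form a bounded local diffeomorphism $\psi$. By Cramer's rule, the entries of $D\Gamma\,(D\psi)^{-1}$ are at most $1$ in modulus.

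The preimages of points under $\psi$ are discrete and definable, so they have bounded cardinality. Split the base by lexicographic rank within these preimages, and pass to interiors. Then $\psi$ is injective on each piece, and $\chi=\psi^{-1}$ satisfies (iii). ∎

**Proof of Proposition 7.** We use induction on $d$. For $d=0$ the space is a point and $v_2\equiv0$.

Let $d\ge1$ and apply Lemma 3. For each band, $(T\circ\chi)|\det D\chi|$ is comparable to an admissible weight $\hat w$ on $\hat B$, of finite mass. The induction hypothesis gives an integer $N'$ such that the functions $\hat v_B=v_{N'}$ of these bases satisfy $\int_0^\infty\hat v_B(a)a^{-2}\,da\lesssim1$.

**Step 1: Exceptional levels.** Let $0<\lambda\le\lambda_0$, where $\lambda_0\le\frac12$ is a small constant. Define
$$
\Sigma_\lambda=U\big(\{x\in\Omega^\circ:|\nabla U(x)|\le1/\lambda\}\big)+[-C_1,C_1],
$$
$$
R_\lambda=\{x\in\Omega^\circ:\ \ell(x)\ge\lambda^2,\ U(x)\in\Sigma_\lambda\}.
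$$
Lemma 3(i) gives
$$
\tau\lesssim\lambda\quad\text{on }B\setminus R_\lambda . \tag{A.5}
$$
By (O1), with $\lambda$ as a further parameter, there is a constant $N_0$ with three properties. The set $\Sigma_\lambda$ has at most $N_0$ components. The set $R_\lambda$ is a disjoint union of at most $N_0$ cells. The complement of $R_\lambda$ in any fibre has at most $N_0$ components.

We bound $|\Sigma_\lambda|$ by the talweg argument of [14, 7]. For $s\in U(\Omega^\circ)$, let $b(s)=\inf\{|\nabla U(x)|:x\in\Omega^\circ,\ U(x)=s\}$. Given $\varepsilon>0$, choose definably a point $x(s)$ on this level with $|\nabla U(x(s))|\le b(s)+\varepsilon$. Its coordinates are bounded, and are $C^1$ and monotone on a bounded number of intervals. Hence $\int|x'(s)|\,ds\lesssim1$, uniformly in $\varepsilon$. Differentiating $U(x(s))=s$ gives $1\le(b(s)+\varepsilon)|x'(s)|$. Letting $\varepsilon\to0$, we obtain
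$$
\int_0^{\lambda_0}|\Sigma_\lambda|\,d\lambda\lesssim1+\int\frac{ds}{b(s)}\lesssim1 .
$$

Next we bound the oscillation of $\log G$ on the cells of $R_\lambda$. Consider the supremum of $g(x)/g(\tilde x)$ and $h_j(x)/h_j(\tilde x)$, over all parameters and all pairs in a common cell. It is a definable function of $\lambda$. It is finite by (A.2) and the chains of Lemma 2 with $r=\lambda^2/2$. By (O2), it is at most $\lambda^{-C}$ once $\lambda_0$ is small. Thus $\log G$ oscillates by $O(\log(1/\lambda))$ on each cell.

Now put
$$
S_\lambda=\big\{s\in\mathbb R:\ |s-\log w(x)|\le4d\log(1/\lambda)\text{ for some }x\in R_\lambda\big\}.
$$
These sets grow as $\lambda$ decreases. Since $\log w=-U+\log G$, we have $|S_\lambda|\lesssim|\Sigma_\lambda|+\log(1/\lambda)$. Hence
$$
\int_0^{\lambda_0}|S_\lambda|\,d\lambda\lesssim1 . \tag{A.6}
$$

In Steps 2–4 we prove, for a fixed $N$, that
$$
v_N(a)\lesssim\lambda a+\sum_B\hat v_B(Ca)\qquad\text{whenever }\log a\notin S_\lambda . \tag{A.7}
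$$
Fix such $a$ and $\lambda$, and a locally Lipschitz $f:\Omega\to[0,1]$ with $\int|\nabla f|\,d\mu\le a$.

**Step 2: Labelling $R_\lambda$.** Each cell $H$ of $R_\lambda$ is connected. It is therefore either *light*, with $w<\lambda^{4d}a$ on $H$, or *heavy*, with $w>\lambda^{-4d}a$ on $H$. Light cells have mass $\lesssim\lambda a$. We label them $0$.

Let $H$ be heavy, and put $r=\lambda^2/4$. For $x\in H$, Lemma 1 gives $w\approx w(x)$ on $B(x,2r)$. Thus $\int_{B(x,2r)}|\nabla f|\,dx\lesssim\lambda^{4d}$. By (A.3), the means $f_x$ for $x\in H$ differ by $O(r^{1-2d}\lambda^{4d})=O(\lambda^2)$. For small $\lambda_0$, they all lie within $\frac14$ of a number $c_H$. Label $H$ by $1$ if $c_H\ge\frac12$, and by $0$ otherwise.

Set $\zeta_H=(|f-c_H|-\frac14)_+$. At every mislabelled point that carries the label of $H$, we have $\zeta_H\ge\frac14$. Also $\zeta_H\le|f-f_x|$ for each $x\in H$, so the Poincaré inequality gives
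$$
\int_{B(x,r)}\zeta_H\,d\mu\lesssim r\int_{B(x,r)}|\nabla f|\,d\mu .
$$
Sum this over a maximal $r/2$-separated subset of $H$. The balls have bounded overlap, and they cover the open $r/2$-neighbourhood $H^+$ of $H$. Hence
$$
\int_{H^+}\zeta_H\,d\mu\lesssim ra . \tag{A.8}
$$
In particular, the mislabelled mass in $H$ is $\lesssim\lambda a$.

**Step 3: Attached intervals.** Let $J'$ be a nondegenerate component of the complement of $R_\lambda$ in a fibre $J$. Call $J'$ *dominant* if $\int_{J'}w\ge(1-\kappa)T$. The small constant $\kappa$ is fixed in Step 4.

Suppose that $J'$ is not dominant. Then it has an endpoint $y_0\in J$ such that the part of $J$ beyond $y_0$ has mass at least $\kappa T/2$. The point $(x',y_0)$ lies in the closure of a cell $H$ of $R_\lambda$. We attach $J'$ to $H$ and give it the label of $H$. Ties are broken in a fixed order, so the attachment is Borel and does not depend on $f$.

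For $y$ in the interior of $J'$, let $T_{\rm out}(y)$ be the mass of the side of $y$ in $J$ that does not contain $y_0$. By (A.5),
$$
T_{\rm out}(y)\le\tfrac2\kappa\min\{T_-,T_+\}\lesssim\lambda w(y).
$$
Letting $y\to y_0$ gives $\int_{J'}w\lesssim\lambda w(y_0)$. If $H$ is light, this is $\lesssim\lambda a$. Integrating over the bounded base shows that all intervals attached to light cells have total mass $\lesssim\lambda a$.

If $H$ is heavy, the fundamental theorem of calculus gives
$$
\int_{J'}\zeta_Hw\le\zeta_H(y_0)\int_{J'}w+\int_{J'}|\partial_yf|\,T_{\rm out}\lesssim\lambda\,\zeta_H(y_0)w(y_0)+\lambda\int_{J'}|\partial_yf|\,w .
$$
The segment $|y-y_0|<r/2$ lies in $H^+$, and $w\approx w(y_0)$ on it. Therefore
$$
\zeta_H(y_0)w(y_0)\lesssim\int_{|y-y_0|<r/2}\Big(\frac{\zeta_H}r+|\partial_yf|\Big)w\,dy .
$$
Each fibre contains at most $N_0$ such intervals. Integrating in $x'$ and using (A.8), we find that the mislabelled mass in all attached intervals is $\lesssim\lambda a$.

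**Step 4: Dominant intervals.** On $\hat B$, define the locally Lipschitz function
$$
\bar f(\eta)=2\int_{1/4}^{3/4}f\big(\chi(\eta),Y(\eta,z)\big)\,dz .
$$
By Lemma 3(iii), $T\,|\nabla\bar f|\lesssim\int_J|\nabla f|\,w\,dy$ almost everywhere. Hence $\int_{\hat B}|\nabla\bar f|\,\hat w\,d\eta\lesssim a$.

Apply the definition of $\hat v_B$ to the truncation of $3\bar f-1$ to $[0,1]$. We obtain a set $\hat F$, taken from a list of $N'$ sets independent of $f$, such that
$$
\int_{\{\bar f\ge2/3\}\setminus\hat F}\hat w+\int_{\{\bar f\le1/3\}\cap\hat F}\hat w\le\hat v_B(Ca)+\lambda a . \tag{A.9}
$$
Give the dominant interval over $\chi(\eta)$ the label $\mathbf 1_{\hat F}(\eta)$. The fibres over the two sets in (A.9) have total mass $\lesssim\hat v_B(Ca)+\lambda a$. On any other fibre, a mislabelled point $y$ of the dominant interval $J'$ satisfies $|f(y)-\bar f|>\frac13$.

By Lemma 3(iii), the set of $z$ for which $Y\notin J'$ has measure $\lesssim T^{-1}\int_{J\setminus J'}w\le\kappa$. Fix $\kappa$ so that this measure is at most $\frac1{12}$. For a mislabelled point $y$ as above, we then have
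$$
\frac13<\frac16+\frac CT\int_{J'}|f(y)-f(\tilde y)|\,w(\tilde y)\,d\tilde y .
$$
The mass of these points in $J'$ is thus bounded by a constant times
$$
\frac1T\iint_{J'\times J'}|f(y)-f(\tilde y)|\,w(y)w(\tilde y)\,dy\,d\tilde y\le\frac2T\int_{J'}|\partial_yf|\,T_-T_+\,dy\lesssim\lambda\int_{J'}|\partial_yf|\,w\,dy .
$$
The last step uses (A.5). Integration in $x'$ gives $O(\lambda a)$.

Almost every point now has a label. The labelling depends on $f$ only through one bit for each heavy cell and one choice of $\hat F$ for each band. There are therefore at most $N=2^{N_0}(N')^{\#\text{bands}}$ possible labellings. This proves (A.7).

**Step 5: Integration over levels.** Let $\lambda_*(s)=\sup\{\lambda\le\lambda_0:s\in S_\lambda\}$, with $\sup\emptyset=0$. By (A.6), $\int_{\mathbb R}\lambda_*(s)\,ds\lesssim1$. We claim that, for every $s$,
$$
v_N(e^s)\lesssim\lambda_*(s)e^s+\sum_B\hat v_B(C'e^s). \tag{A.10}
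$$

If $s\notin S_{\lambda_0}$, take the infimum in (A.7) over all $\lambda$ with $s\notin S_\lambda$. If $s\in S_{\lambda_0}$, then $\lambda_*(s)=\lambda_0$. By (A.6) and monotonicity, $|S_{\lambda_0}|\lesssim1$, so some $s'\in[s,s+C]$ lies outside $S_{\lambda_0}$. Apply (A.7) at $e^{s'}$, and use $v_N(e^s)\le v_N(e^{s'})$. This proves (A.10).

Multiplying (A.10) by $e^{-s}$ and integrating over $\mathbb R$ completes the induction. ∎

**Proof of Theorem 2.** Take $U=\beta V_\xi+c$ and $G=1$, with $\xi,\beta,c$ as parameters. This admissible family contains all the normalized Gibbs densities in question.

Fix $a>0$ and $v>v_N(3a)$, and let $F_1,\dots,F_N$ be corresponding sets. If $I(m)<a$, there is a sequence satisfying (4) with $\int|\nabla f_n|\,d\pi\le a$. Apply the defining property of the $F_i$ to the truncations of $3f_n-1$ to $[0,1]$. By (5), $|m-\pi(F_i)|\le v$ for some $i$. Hence
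$$
|\{m:I(m)<a\}|\le2Nv_N(3a). \tag{A.11}
$$
By Proposition 7,
$$
D(\pi)=\int_0^\infty|\{I<a\}|\,\frac{da}{a^2}\le6N\int_0^\infty v_N(a)\,\frac{da}{a^2}\le C .\qquad∎
$$

### A.3 Proof of Theorem 3(b)

Normalize $\min V=0$. Constants now depend only on $V$. For $\beta\ge1$ we have $\int e^{-\beta V}\,dx\ge e^{-C\beta}$. Since $e^{-V/2}$ is integrable,
$$
\pi(V>h)\le e^{C\beta-\beta h/2}. \tag{A.12}
$$
Fix $0<s<\frac12$, and set $h=C_*(1+\beta^{-1}\log(1/s))$ with a large constant $C_*\ge2$. Then $\pi(V>h)\le s/2$ and $s\ge e^{-\beta h}$.

**Step 1: A crude lower bound on the profile.** By (O1), $V$ has finitely many critical values. Its critical points therefore lie in a fixed ball. Each of the finitely many components of the compact set $H=\{V\le h\}$ contains a local minimizer of $V$. For large $C_*$, the set $H$ contains that ball, so $H$ is connected.

The set $H$ lies in a ball of radius $Ch$. By (O2), $|\nabla V|\le h^C$ within distance $1$ of $H$. Put $r=h^{-C}/2$, so that $V\le h+1$ on the $2r$-neighbourhood $H'$ of $H$. Let $f$ be locally Lipschitz. Lemma 2 and the Poincaré inequality on balls give a constant $c$ with $\int_H|f-c|\,dx\le h^{C'}\int_{H'}|\nabla f|\,dx$. Consequently
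$$
\int_H|f-c|\,d\pi\le e^{C\beta h}\int|\nabla f|\,d\pi .
$$
Apply this to a sequence satisfying (4), with $s\le m\le1-s$. By (5), the sets $H\cap\{f_n\ge\frac23\}$ and $H\cap\{f_n\le\frac13\}$ each have mass at least $s/2-o(1)$. The left side is therefore at least $s/6-o(1)$. Hence, for a constant $C_2$,
$$
I(m)\ge a_0:=e^{-C_2\beta h}\qquad(s\le m\le1-s).
$$

**Step 2: Truncation.** By (A.12) and the growth of $V$, there is $R\le Ch$ with $\pi(|x|\ge R)\le a_0$. Apply Proposition 7 on the unit ball to $U(x)=\beta V(Rx)+c$, with $\beta,R,c$ as parameters. After rescaling, the function $v_N$ of the restriction of $\pi$ to $B(0,R)$ satisfies $\int_0^\infty v_N(a)a^{-2}\,da\le CR$.

The argument for (A.11), allowing for the mass outside the ball, gives $|\{I<a\}|\le2N(v_N(3a)+a_0)$. Thus
$$
\int_s^{1-s}\frac{dm}{I(m)}\le\int_{a_0}^\infty|\{I<a\}|\,\frac{da}{a^2}\le C(R+1)\le C\big(1+\beta^{-1}\log(1/s)\big).
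$$

**Step 3: The entropy inequality.** Since $m\le Q_0(m)\le1$ for all $m$, we have $Q_0(m)-m\le Q_0(\min\{m,1-m\})$. Theorem 1 and Fubini's theorem give
$$
\mathcal L_1\le\int_0^{1/2}u_0^*(s)\int_s^{1-s}\frac{dm}{I(m)}\,ds\le C+\frac C\beta\int_0^1u_0^*(s)\log\frac1s\,ds .
$$
By the Gibbs variational inequality,
$$
\frac12\int_0^1u_0^*(s)\log\frac1s\,ds\le\int_0^1u_0^*\log u_0^*\,ds+\log\int_0^1s^{-1/2}\,ds=D_{\rm KL}(\rho_0\|\pi)+\log2 .
$$
This proves the claim. ∎

### A.4 Proof of Theorem 4

If $\mathcal L_1=0$, the path is constant and there is nothing to prove. Otherwise, for $k<K$, let $t_k$ be the first time at which $\beta^{-1}\int_0^t\|\nabla u_s\|_{L^1(\pi)}\,ds$ reaches $k\mathcal L_1/K$. The bound on $W_1$ follows from (3) and $\mathcal L_1\le C$.

Since $W_2^2\le\operatorname{diam}(\Omega)\,W_1$, each piece of the path has $W_2$-diameter at most $\varepsilon_K=\sqrt{C\operatorname{diam}(\Omega)/K}$. By the gluing lemma, choose $X_k\sim p_{t_k}$ with consecutive pairs optimally coupled for $W_2$. Take any increasing homeomorphism with $t(k)=t_k$. For $\tau\in[k-1,k]$, both $\mathrm{Law}(X_\tau)$ and $p_{t(\tau)}$ lie within $\varepsilon_K$ of $p_{t_k}$. Hence $e_K\le2\varepsilon_K$. ∎

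### A.5 Proof of Theorem 5

Let $\varphi\in L^2(\pi)$. Testing (7) with $P_{T-t}\varphi$ gives Duhamel's formula
$$
\int\varphi\,(\tilde u_T-u_T)\,d\pi=\int_0^T\!\!\int\nabla P_{T-t}\varphi\cdot r_t\,\tilde u_t\,d\pi\,dt .
$$
By Theorems 1 and 2 and duality,
$$
\|\tilde u_T-u_T\|_\infty\le C\beta\varepsilon\sup_{t\le T}\|\tilde u_t\|_\infty .
$$
Since $\|u_t\|_\infty\le M$ and $C\beta\varepsilon\le\frac12$, it follows that $\sup_{t\le T}\|\tilde u_t\|_\infty\le2M$. Substituting this bound proves the theorem. ∎

### A.6 Proof of Theorem 6

The Markov property gives $p_t\le2\pi$ for all $t$.

**(a)** Fix $0<b<1$. Let $\varphi$ equal $0$ for $x\le-b$ and $1$ for $x\ge b$, and let it be linear in between. By (1) and Hölder's inequality,
$$
\int\varphi\,(\rho_0-\pi)\,dx\le\frac1{2b}\int_0^\infty\!\!\int_{-b}^b|\mathcal V[p_t]|\,p_t\,dx\,dt\le\frac{\big(2\pi(|x|<b)\big)^{1-1/q}}{2b}\,\mathcal L_q .
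$$
As $\beta\to\infty$, the left side tends to $\frac12$, and $\pi(|x|<b)\le e^{-\beta(V(b)-o(1))}$. Hence
$$
\liminf_{\beta\to\infty}\beta^{-1}\log\mathcal L_q\ge(1-1/q)V(b).
$$
Let $b\to0$.

**(b)** Let $\Delta(x)=\operatorname{dist}(x,\{-1,1\})$ and $\eta^2=2\int\Delta^2\,d\pi$. Then $\eta\to0$ as $\beta\to\infty$. Take an interpolation with error at most $\varepsilon$, and put $\sigma=\varepsilon+\eta$. Since $\Delta$ is $1$-Lipschitz and $p_t\le2\pi$, we have $\mathbb E\,\Delta(X_\tau)^2\le\sigma^2$ for every $\tau$.

By Chebyshev's inequality, outside an event of probability $4(2K+1)\sigma^2$, we have $\Delta<\frac12$ at all $K+1$ vertices and all $K$ midpoints. In that case all vertices have the same sign, because a sign change would place a midpoint in $(-\frac12,\frac12)$.

The law of $X_0$ is within $W_2$-distance $\sigma$ of $\delta_1$. The law of $X_K$ is within $\sigma$ of $\frac12(\delta_{-1}+\delta_1)$. Thus $\mathbb P(X_0\le0)\le\sigma^2$ and $\mathbb P(X_K<0)\ge\frac12-\sigma^2$. It follows that
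$$
\tfrac12-2\sigma^2\le4(2K+1)\sigma^2,
$$
so $\sigma^2\ge1/(16K+12)\ge1/(36K)$. Therefore $e_K\ge1/(6\sqrt K)-\eta$, which proves the claim. ∎
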